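\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Can an Infinitely Deep GP Learn? Consistency, Adaptive Rates and a Second Sharp Threshold for Compositional GPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozdoba and Mannor proved that a composition of independent Gaussian processes (GPs) with the RBF kernel has a non-degenerate infinite-depth limit when the bandwidth $r$ is below a threshold $r_c(d)$. The limit is a random probability measure on $\RR^d$, and they proposed it as a prior for generative modelling. This prior has no observation noise and no hyperprior, and it was not known whether it can learn a given distribution from data.

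We determine what it learns and how fast. First, for every $r<r_c(d)$, the average Kullback--Leibler risk of the exact Bayes predictive tends to zero if and only if the data distribution has finite divergence from the standard Gaussian. Second, the speed of learning changes at another threshold, $r_*(d)\sim\sqrt{d/e}$. Below it, the prior attains the minimax rate, up to logarithms, for every H\"older smoothness $\beta$ simultaneously. Above it, the prior is carried by singular measures and no distribution is learned faster than $n^{-d/(d+1)}$. There the minimax rate is attained, up to logarithms, exactly when $\beta\le d^2/2$.

All upper bounds follow from one inequality, which compares the marginal likelihood with the likelihood of an arbitrary Gaussian mixture on arbitrary data. For $r<r_*(d)$, no composition of fixed depth satisfies this inequality.
\end{abstract}

\section{Introduction}

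A nonparametric prior is useful to the extent that data can overrule it. For Dirichlet mixtures and shallow GPs there is a detailed theory of which distributions the posterior recovers, and at what rate \cite{Sch,vdVvZ,STG}. We develop such a theory for the prior obtained by composing infinitely many GPs.

\paragraph{The infinite-depth prior.}
A \emph{layer} is a random map $G:\RR^d\to\RR^d$ whose coordinates are independent centred GPs with kernel $\exp(-|x-x'|^2/2r^2)$. Pass $n$ distinct points through a sequence of independent layers. Kozdoba and Mannor \cite{KM} showed that the points collapse together if $r$ exceeds
\[
r_c(d)=\sqrt2\,e^{\psi(d/2)/2},
\]
where $\psi$ is the digamma function, and that for $r<r_c(d)$ their joint law converges to a limit $\pi_n$. By de Finetti's theorem,
\[
\pi_n=\int M^{\otimes n}\,Q(dM)
\]
for a law $Q$ on probability measures $M$ on $\RR^d$. They proposed to use $Q$ as a generative prior: condition $M$ on the data, then draw new points from it. They also asked what structure the limit has.

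There is reason to doubt that this can work. The bandwidth is fixed, there is no noise to absorb approximation errors, and the samples of $M$ displayed in \cite{KM} consist of clusters and filaments.

\paragraph{What it means to learn.}
Let $X_1,X_2,\dots$ be i.i.d.\ from an unknown law $P$. After $i$ observations, the model generates new points from the predictive density $\hat p_i=\pi_{i+1}(X_1,\dots,X_i,\cdot)/\pi_i(X_1,\dots,X_i)$. Its cumulative error is the \emph{redundancy}
\[
\mcR_n(P):=\sum_{i=0}^{n-1}\EE\,\KL(P\,\|\,\hat p_i)=\KL(P^{\otimes n}\,\|\,\pi_n),
\]
where the equality is the chain rule. We call $\mcR_n(P)/n$ the average risk.

\paragraph{The prior is consistent.}
Since $\pi_1$ is the standard Gaussian law $\gamma$, the redundancy is infinite unless $\KL(P\|\gamma)<\infty$. We prove that there is no other obstruction: whenever this divergence is finite, the average risk tends to zero and the posterior concentrates at $P$ (Theorem~\ref{thm:cons}).

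\paragraph{A second threshold.}
The rate depends on the position of $r$ relative to
\[
r_*(d):=\sqrt2\,\exp\Big(\frac1{2d}\sum_{j=1}^d\psi(j/2)\Big),
\]
the bandwidth at which a layer changes from expanding volume to contracting it. Theorems~\ref{thm:threshold} and~\ref{thm:rates} give the following orders for the average risk, up to logarithmic factors.
\begin{center}
\begin{tabular}{lccc}
\hline
bandwidth & draws $M\sim Q$ & Gaussian mixtures & $\beta$-H\"older class\\
\hline
$r<r_*$ & have a density & $n^{-1}$ & $n^{-2\beta/(2\beta+d)}$\\
$r_*<r<r_c$ & are singular & $n^{-d/(d+1)}$ & $n^{-2\beta/(2\beta+d)}+n^{-d/(d+1)}$\\
\hline
\end{tabular}
\end{center}
The rate $n^{-2\beta/(2\beta+d)}$ is minimax. In the second row, almost every draw from the prior is singular with respect to the truth, so the classical condition of Kullback--Leibler support \cite{Sch} fails at every density.

\paragraph{Summary of contributions.}
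We prove (i) a pointwise lower bound on the marginal likelihood $\pi_n$ in terms of any Gaussian mixture; (ii) a necessary and sufficient condition for consistency; (iii) matching upper and lower bounds on the rate on both sides of $r_*(d)$; and (iv) a polynomial separation between infinite depth and every fixed depth.

\paragraph{Organization.}
Section~\ref{sec:prev} discusses earlier work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:res} states the results and sketches the arguments. Section~\ref{sec:concl} lists what remains open. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Previous Work}\label{sec:prev}

\paragraph{Depth asymptotics of deep GPs.}
Deep GPs originate with Damianou and Lawrence \cite{DL}. Their degeneracies at large depth were described in \cite{Duv,Dun}. The work closest to ours is \cite{KM}, which constructs $\pi_n$ and shows that it is not Gaussian, but does not analyse inference. We take the existence of the limit from there.

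\paragraph{Guarantees for deep and latent GPs.}
Contraction rates for deep GP priors on regression functions and log-densities appear in \cite{FSH,BL,CR}. Closer to our setting are latent variable models, in which an observation is a GP evaluated at a hidden input, plus Gaussian noise. Consistency and rates for these are proved in \cite{KD,PBD,ZPBD}. The rates concern univariate data and one layer, and they use hyperpriors on the bandwidth and the noise level. Our model has neither hyperprior, and for $r>r_*$ its draws have no Lebesgue density.

\paragraph{Redundancy and Gaussian mixtures.}
The study of Bayes procedures through cumulative Kullback--Leibler risk follows Barron \cite{Bar} and Yang and Barron \cite{YB}. Kleijn \cite{Kle} explains how a comparison of $P^{\otimes n}$ with a marginal law can replace Kullback--Leibler support. Approximation of smooth densities by Gaussian mixtures goes back to \cite{KRV,STG}. We include short proofs of the version we need and of the classical minimax lower bound.

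\paragraph{Iterated random functions.}
The measure $M$ is a statistical equilibrium, or sample measure, in the sense of Le Jan \cite{LJ} and Ledrappier and Young \cite{LY}, who treat random diffeomorphisms. Curien and Konstantopoulos \cite{CK} study the analogous measure for iterated Brownian motions. The principle that volume expansion together with overlaps should produce a density is known from \cite{Tsu,PSS}, and the Lyapunov exponents of Gaussian matrices are computed in \cite{New}. The formula for $r_*$ is therefore the expected one. Our contribution is its effect on learning.

\paragraph{On the techniques.}
We use the shifted small-ball bound as in \cite{vdVvZ}. Folding maps appear in generative networks in \cite{BT}, and our folding lemma is a collision estimate in the style of the leftover hash lemma \cite{ILL}. Smoothing by Cameron--Martin shifts is the basic device of Malliavin calculus. The isoperimetric obstruction used for fixed depth is that of Salmona et al.\ \cite{Sal}.

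\section{Notation and preliminaries}\label{sec:not}

Throughout, $d\ge1$ and $0<r<r_c(d)$ are fixed. The positive constants $C,c$ may change from line to line and depend only on $d$ and $r$ unless stated otherwise. We write $B_R$ for the closed ball of radius $R$ about $0$, $U$ for the uniform law on $[0,1]^d$, and $\one=(1,\dots,1)$. The law $\mcN(0,\sigma^2I_d)$ and its density are both denoted by $\gamma_\sigma$, and $\gamma=\gamma_1$. The image of a measure $\mu$ under a map $F$ is $F_\#\mu$; maps of $\RR^d$ act on $n$-tuples point by point. The norm $\|f\|_{C^j(K)}$ is the supremum over $K$ of the norms of the derivatives of order at most $j$.

From \cite[Theorems 4.1 and 4.3]{KM} we use the following. The chain that applies independent layers to $n$ distinct points has a unique stationary law $\pi_n$, and converges to it in total variation. These laws are exchangeable and consistent in $n$, with $\pi_1=\gamma$. Each is a mixture of non-degenerate Gaussians, so it has a positive density, also written $\pi_n$. By uniqueness in de Finetti's theorem, if $M\sim Q$ and $G$ is an independent layer, then $G_\#M\sim Q$.

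We also use standard facts on Gaussian measures \cite{Bog}. A layer has the expansion
\[
G=\sum_{\alpha\in\mathbb N^d}\xi_\alpha e_\alpha,\qquad e_\alpha(x)=e^{-|x|^2/2r^2}\frac{(x/r)^\alpha}{\sqrt{\alpha!}},\qquad \xi_\alpha\sim\gamma\ \text{ i.i.d.}
\]
The $e_\alpha$ are an orthonormal basis of the Cameron--Martin space $\HH$ of one coordinate. Its norm satisfies $\|h\|_\HH^2=c\int|\hat h(\omega)|^2e^{r^2|\omega|^2/2}d\omega$ and $\|h\|_{C^2(\RR^d)}\le C\|h\|_\HH$. Stirling's formula and Fernique's theorem give, for $R\ge1$,
\begin{equation}\label{eq:tails}
\|e_\alpha\|_{C^1(B_R)}\le e^{-|\alpha|}\ \text{ if }|\alpha|\ge CR^2,\qquad \PP\big(\|G\|_{C^2(B_1)}>t\big)\le Ce^{-ct^2}.
\end{equation}

Layers are stationary. Hence, along the orbit of one point, the layers recentred at their inputs are again i.i.d.\ layers. The matrix $DG(0)$ has i.i.d.\ $\mcN(0,r^{-2})$ entries. So $J=|\det DG(0)|$ is $r^{-d}$ times a product of independent chi variables with $1,\dots,d$ degrees of freedom. Thus $\EE J^t<\infty$ for $t>-1$, and
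\begin{equation}\label{eq:kappa}
\kappa:=\EE\log J=d\log\big(r_*(d)/r\big).
\end{equation}

\section{Results}\label{sec:res}

Set
\[
\tau_n=1\quad\text{if }r<r_*(d),\qquad\qquad \tau_n=n^{1/(d+1)}\quad\text{if }r_*(d)\le r<r_c(d).
\]
The first theorem makes no assumption on how the data were generated.

\begin{theorem}[The marginal likelihood dominates every Gaussian mixture]\label{thm:dom}
Let $n\ge3$ and $0<s\le1\le A$. Let $q=\sum_{j=1}^Nw_j\,\mcN(\mu_j,\Sigma_j)$ be a probability density with $w_j\ge0$, $|\mu_j|\le A$ and $s^2I\preceq\Sigma_j\preceq A^2I$. Then for almost every $(x_1,\dots,x_n)\in(B_A)^n$,
\[
\pi_n(x_1,\dots,x_n)\ \ge\ \exp\Big(-(N+\tau_n)\log^C\!\big(nNA/s\big)-CA^2\Big)\prod_{i=1}^nq(x_i).
\]
\end{theorem}

\paragraph{Sketch: prescribing the last layers.}
Because $\pi_n$ is stationary, we may append as many layers as we wish and require them to be close to maps of our choice. The price is the probability of this event. Although layers are analytic, $\mathrm{poly}(m)$ of them can imitate a map with a jump, to accuracy $e^{-m}$ outside a strip of width $e^{-m}$, with probability $e^{-\mathrm{poly}(m)}$. A uniform sample can be turned into a sample from $q$ by $O(N)$ operations of this kind. The main difficulty is to obtain the uniform sample, that is, to prove $\pi_n\ge\exp(-\tau_n\log^Cn)\,U^{\otimes n}$.

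\paragraph{Sketch: obtaining a uniform sample.}
If $r<r_*$, then $M$ has a density, and folding space by $x\mapsto2^kx\bmod1$ makes that density nearly constant. If $M$ is singular, folding makes it uniform only at coarse scales, and the missing randomness must come from the layers themselves. We magnify $\tau_n$ small cubes in turn. In each cube, the modes $e_\alpha$ of degree up to about $\tau_n$ can move $\tau_n^d$ points independently, by amounts of order $e^{-\tau_n}$ (ignoring logarithms). A further $\tau_n$ doublings amplify these displacements to order one. This reaches $\tau_n^{d+1}=n$ points.

\medskip
Let $\Pi(\cdot\mid X_{1:n})$ denote the posterior law of $M$.

\begin{theorem}[Exact domain of consistency]\label{thm:cons}
Let $P$ be any probability measure on $\RR^d$. Then $\mcR_n(P)/n\to0$ if and only if $\KL(P\|\gamma)<\infty$. In that case, for every measurable $f$ with $|f|\le1$,
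\[
\EE\int\Big(\int f\,dM-\int f\,dP\Big)^2\,\Pi(dM\mid X_{1:n})\ \le\ \frac{10\,(\mcR_n(P)+1)}{n}\ \longrightarrow\ 0.
\]
\end{theorem}

\begin{theorem}[The second threshold]\label{thm:threshold}
\leavevmode
\begin{itemize}
\item[(i)] If $r<r_*(d)$, then $M\sim Q$ is almost surely absolutely continuous, and $\mcR_n(P)=O(\log^Cn)$ for every finite Gaussian mixture density $P$.
\item[(ii)] If $r_*(d)<r<r_c(d)$, then $M$ is almost surely singular, and every probability measure $P$ satisfies
\[
\liminf_{n\to\infty}\ n^{-1/(d+1)}\,\mcR_n(P)\ \ge\ c.
\]
For finite Gaussian mixture densities, $\mcR_n(P)=O(n^{1/(d+1)}\log^Cn)$.
\end{itemize}
\end{theorem}

\paragraph{Sketch: the lower bound.}
For $r>r_*$, except with probability $e^{-cL}$, the last $L$ layers compress most of the mass into a set of volume $e^{-cL}$. This set can be described with $O(L^{d+2})$ bits. A sample from a density does not fit into any such set when $L^{d+2}\ll nL$. The prior must therefore pay $e^{-cL}$, with $L\asymp n^{1/(d+1)}$, to explain the sample.

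\begin{remark}
We have $r_*(1)=r_c(1)$, and $r_*(d)<r_c(d)$ for $d\ge2$. The ratio $r_*/r_c$ equals $1/\sqrt2$ at $d=2$, is about $0.60$ at $d=10$ and $d=100$, and tends to $e^{-1/2}$. All the point clouds shown in \cite{KM} for $d=10$ and $d=100$ thus use bandwidths in the singular phase.
\end{remark}

For $\beta>0$ and $B>1$, let $\mathcal F(\beta,B)$ be the class of densities $p=f\gamma$ such that $f\ge1/B$ and $f$ has $\beta$-H\"older norm at most $B$ on $\RR^d$.

\begin{theorem}[Adaptive rates]\label{thm:rates}
Assume $r\ne r_*(d)$. There are constants $c,C$, which may also depend on $\beta$ and $B$, such that for all large $n$,
\[
c\,\big(n^{d/(2\beta+d)}+\tau_n\big)\ \le\ \sup_{p\in\mathcal F(\beta,B)}\mcR_n(p)\ \le\ \big(n^{d/(2\beta+d)}+\tau_n\big)\log^Cn.
\]
The lower bound $c\,n^{d/(2\beta+d)}$ holds with any joint law in place of $\pi_n$. Hence the prior is minimax up to logarithms for all $\beta$ when $r<r_*(d)$, and exactly for $\beta\le d^2/2$ when $r_*(d)<r<r_c(d)$.
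\end{theorem}

Finally, we compare with finite depth. Let $\pi_n^{(L)}$ be the law of $n$ independent standard Gaussian inputs after $L$ layers.

\begin{proposition}[No fixed depth suffices]\label{prop:depth}
Let $q_n$ be the equal mixture of the two Gaussians with means $(\pm2,0,\dots,0)$ and covariance $n^{-2}I$. For every $L\ge1$ there is $c_L>0$ such that, for large $n$,
\[
\KL\big(q_n^{\otimes n}\,\|\,\pi_n^{(L)}\big)\ge c_L\,n^{2/(L+2)}.
\]
In contrast, $\KL(q_n^{\otimes n}\|\pi_n)\le\log^Cn$ when $r<r_*(d)$.
\end{proposition}

\section{Conclusions and Future Work}\label{sec:concl}

The infinite-depth limit is a consistent generative prior at every bandwidth below $r_c(d)$. Below $r_*(d)$ it also adapts to every degree of smoothness without tuning. Between the two thresholds its rate saturates at $n^{-d/(d+1)}$.

Several questions remain. At $r=r_*(d)$ our upper bounds hold, but we have not shown that the term $\tau_n$ is needed. The constants and the powers of the logarithm depend on $d$ and are not optimised. We control the risk averaged over sample sizes, and the posterior on fixed test functions. We do not prove that the posterior contracts in total variation; this is impossible for $r>r_*$ and open for $r<r_*$. Finally, the results concern exact Bayesian inference and provide no efficient algorithm for it.

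\appendix
\section{Proofs}\label{sec:proofs}

Section~\ref{sec:cost} bounds the probability that layers imitate a given map, and Section~\ref{sec:reg} studies the regularity of $M$. Sections~\ref{sec:unif} and~\ref{sec:mix} combine these to prove Theorem~\ref{thm:dom}. The remaining results are proved in Section~\ref{sec:rest}.

We often use the following consequence of the contraction mapping theorem.
\begin{quote}
(N) Let $\vartheta$ be within $\delta<1$ of the identity in $C^1$ on a closed convex set $K\subset\RR^D$. Then $\vartheta$ is injective, its Jacobian determinant lies between $(1-\delta)^D$ and $(1+\delta)^D$, and its image contains every point whose closed $\delta$-ball lies in $K$.
\end{quote}

\subsection{The cost of prescribing layers}\label{sec:cost}

The \emph{cost} of an event $E$ is $-\log\PP(E)$; all stated costs are upper bounds. An event $E$ for a fixed finite number of layers \emph{realises $f$ on $K$ with precision $m$} if, on $E$, the composition $\tilde f$ of these layers satisfies $\|\tilde f-f\|_{C^1(K)}\le e^{-m}$. By stationarity, for any measure $\mu$ on $(\RR^d)^n$,
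\begin{equation}\label{eq:inv}
\pi_n\ge\mu\quad\Longrightarrow\quad\pi_n\ge\EE\big[1_E\,\tilde f_\#\mu\big].
\end{equation}

For $h\in\HH^d$ and $R\ge2$ we have
\begin{equation}\label{eq:ball}
\PP\big(\|G-h\|_{C^1(B_R)}\le e^{-R}\big)\ge\exp\big(-\tfrac12\|h\|_\HH^2-R^C\big).
\end{equation}
For $h=0$, by \eqref{eq:tails} it suffices that $|\xi_\alpha|\le e^{-CR}$ for the $O(R^{2d})$ indices with $|\alpha|<CR^2$, and $|\xi_\alpha|\le|\alpha|$ for the others. The general case follows from the Cameron--Martin formula and the symmetry of the ball.

An affine map $f$ with coefficients at most $R$ is realised on $B_R$ with precision $R$ \emph{by a single layer}, at cost $R^C$. Indeed, convolution with $\gamma_r$ preserves affine maps. So $h=(f1_{B_{CR}})*\gamma_r$ is within $e^{-2R}$ of $f$ in $C^1(B_R)$, and $\|h\|_\HH\le C\|f1_{B_{CR}}\|_2\le R^C$. Now apply \eqref{eq:ball} with $2R$.

\begin{lemma}\label{lem:gate}
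Let $m\ge2$ and $K\subset B_m$. Let $f$ be holomorphic and bounded by $m$ on the $1/m$-neighbourhood of $K$ in $\mathbb C^d$, and real at real points. Then $f$ is realised on the real $1/(4m)$-neighbourhood of $K$ with precision $m$ at cost $m^C$.
\end{lemma}

\begin{proof}
Convolving an indicator with a rescaled Gevrey bump gives a cutoff $\chi$ that equals $1$ on the real $1/(4m)$-neighbourhood of $K$, is supported in the $1/(2m)$-neighbourhood, and satisfies $|\partial^\alpha\chi|\le(Cm)^{|\alpha|}|\alpha|!^2$. Cauchy's estimates give $|\partial^\alpha(\chi f)|\le(Cm)^{|\alpha|+1}|\alpha|!^2$. Integrating by parts about $c\sqrt{|\omega|/m}$ times, we obtain
\[
|\widehat{\chi f}(\omega)|\le m^C\exp\big(-c\sqrt{|\omega|/m}\,\big).
\]
Remove the frequencies above $\Omega=Cm^3$. The resulting map $g$ is within $e^{-2m}$ of $\chi f$ in $C^1(\RR^d)$, and $\|g\|_2+\|g\|_{C^2}\le m^C$. The map $h=g(\cdot/\Omega)$ has spectrum in the unit ball, so $\|h\|_\HH\le C\|h\|_2\le m^C$. Realise $x\mapsto\Omega x$ by one layer and $h$ by a second, taking for $R$ a large power of $m$.
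\end{proof}

Next we allow jumps and singularities along hyperplanes. Call $f$ an \emph{$m$-instruction on $K\subset B_m$, with apex $z\in B_m$}, if
\begin{itemize}
\item $|x_a-z_a|\ge e^{-m}$ for all $x\in K$ and all coordinates $a$, and
\item $f$ is holomorphic, bounded by $m$, and real at real points, on the union over $x\in K$ of the polydiscs $\{\zeta\in\mathbb C^d:|\zeta_a-x_a|<|x_a-z_a|/m\text{ for all }a\}$.
\end{itemize}
In particular, $f$ may be given by a different affine map on each orthant around $z$. An \emph{$m$-routine of length $T\le e^m$ on $K$} is a composition $f_T\circ\dots\circ f_1$ with two properties. Each $f_j$ is an $m$-instruction on $K_{j-1}:=f_{j-1}\circ\dots\circ f_1(K)$. Along each orbit starting in $K$, all but at most $m$ of the steps are locally translations. Both definitions remain satisfied when $m\ge2$ is increased.

\begin{lemma}\label{lem:routine}
There is a constant $C_0$ such that the following holds for every $m$-routine of length $T$ on $K$.
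\begin{itemize}
\item[(a)] Change each $f_j$ by at most $\delta=e^{-C_0m^2}$ in $C^1$ on the $e^{-3m}$-neighbourhood of $K_{j-1}$. Then orbits starting in $K$, and the derivatives along them of all blocks of consecutive steps, change by at most $e^{-m}$.
\item[(b)] An event of cost $Tm^C$ realises all the $f_j$ on these neighbourhoods with error at most $\delta/2$.
\end{itemize}
In particular, the routine is realised on $K$ with precision $m$ at cost $Tm^C$.
\end{lemma}

\begin{proof}
(a) On the stated neighbourhood, $f_j$ is a $4m$-instruction, so its $C^2$ norm is at most $e^{Cm}$. An error in position is multiplied by $e^{Cm}$ at most $m$ times and is otherwise preserved. By induction, positions change by at most $T\delta e^{Cm^2}$ and stay in the neighbourhoods. The derivative of each step then changes by at most $T\delta e^{Cm^2}$. The exact derivative of every block has norm at most $e^{Cm^2}$, so expanding the product shows that it changes by at most $T^2\delta e^{Cm^2}$. Choose $C_0$ large.

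(b) Since $m$ may be increased, it suffices to realise one $m$-instruction $f$ on $K$ with precision $m$ at cost $m^C$. Let $k=\lceil2m\rceil$. With scalar functions acting coordinatewise, $f$ is the composition of
\[
x\mapsto\operatorname{arsinh}(x-z),\qquad k\text{ copies of }\ t\mapsto\operatorname{arsinh}(2\sinh t),\qquad t\mapsto f(z+2^{-k}\sinh t).
\]
All intermediate points lie in $B_{Cm}$. The first two maps are holomorphic with linear growth where the imaginary parts are less than $1/2$. The inputs of the last map satisfy $|\sinh t_a|\ge2^ke^{-m}\ge1$. Hence $|t_a'-t_a|\le1/(4m)$ implies $|\sinh t_a'-\sinh t_a|<|\sinh t_a|/m$. So the last map is holomorphic and bounded by $m$ within distance $1/(4m)$ of its inputs. Realise each of the $k+2$ maps by Lemma~\ref{lem:gate} with precision $Cm^2$, and propagate the errors as in (a).
\end{proof}

\subsection{Regularity of the random measure}\label{sec:reg}

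The two-point law satisfies
\begin{equation}\label{eq:pair}
\pi_2\big(|x-x'|\le\delta\big)\le C\delta^c,\qquad|\nabla\pi_2(x,x')|\le C\big(1+|x-x'|^{-d-1}\big).
\end{equation}
To prove the first bound, note that a layer maps a distance $v$ to $v'=(2-2e^{-v^2/2r^2})^{1/2}|\xi|$ with $\xi\sim\gamma$. The condition $r<r_c$ says that $\EE\log(|\xi|/r)>0$, so $\EE(|\xi|/r)^{-t}<1$ for some small $t>0$. Treating small and large $v$ separately gives $\EE(v')^{-t}\le\theta v^{-t}+C$ with $\theta<1$. Iteration and Fatou's lemma show that $|x-x'|^{-t}$ is $\pi_2$-integrable. For the second bound, $\pi_2$ is a mixture over $\sigma^2\in(0,2)$ of laws under which $x-x'\sim\gamma_\sigma$ and $x+x'\sim\gamma_{\sqrt{4-\sigma^2}}$ are independent. Their densities obey the bound uniformly in $\sigma$.

\begin{lemma}\label{lem:ac}
If $r<r_*$, then $M\sim Q$ almost surely has a density $\rho$, and $\EE\int\rho\,1_{\rho>u}\le Cu^{-c}$ for $u\ge1$.
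\end{lemma}

\begin{proof}
Write $M=(G_1\circ\dots\circ G_L)_\#M'$ with $M'\sim Q$. Draw $X_L,X_L'$ independently from $M'$, and put $X_{j-1}=G_j(X_j)$ and $X'_{j-1}=G_j(X'_j)$. By \eqref{eq:kappa}, $\eps:=\kappa/(d+3)$ is positive. Define
\[
J_j=|\det DG_j(X_j)|,\qquad a_j=\min\Big\{1,\ \frac{c_1}{\|DG_j(X_j)^{-1}\|\,\|G_j\|_{C^2(X_j+B_1)}}\Big\}.
\]
If $c_1$ is small, $G_j$ is injective on $X_j+B_{a_j}$, with Jacobian at least $e^{-\eps}J_j$ there. The pairs $(J_j,a_j)$ are i.i.d. Since $\|DG^{-1}\|\le\|DG\|^{d-1}/|\det DG|$, we have $\EE a_j^{-c}<\infty$.

Fix $A\ge1$ and put $\delta_j=e^{-\eps j}/A$. Let $E_k$ be the event that
\[
a_j\ge\delta_j\quad\text{and}\quad J_1\cdots J_j\ge e^{(\kappa-\eps)j}/A\qquad\text{for all }1\le j\le k.
\]
Markov's and Chernoff's inequalities, summed over $j$, give $\PP(E_L^c)\le CA^{-c}$ uniformly in $L$.

We now bound $\PP(E_L,\,|X_0-X_0'|\le s)$. Suppose that $k+1$ is the least $j\in[1,L]$ with $|X_j-X_j'|>\delta_j$. Then $X_k'$ belongs to the set $Z_k$ of points whose orbit is within $\delta_j$ of $X_j$ at the times $j=k,\dots,1$, and within $s$ of $X_0$ at time $0$. On $E_k$, the map $G_1\circ\dots\circ G_k$ is injective on $Z_k$, so
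\[
|Z_k|\le Ae^{-(\kappa-2\eps)k}|B_s|.
\]
Both $E_k$ and $Z_k$ are determined by $X_k,G_1,\dots,G_k$. Given these and $X_{k+1},X'_{k+1}$, the point $X_k'$ is Gaussian with covariance $(1-e^{-v^2/r^2})I$, where $v=|X_{k+1}-X'_{k+1}|>\delta_{k+1}$. Its density is at most $C\delta_{k+1}^{-d}$. Summing over $k$, and adding the case in which no such $j$ exists, we get
\[
\PP\big(E_L,\ |X_0-X_0'|\le s\big)\le CA^{d+1}|B_s|\sum_{k\ge0}e^{-\eps k}+\pi_2\big(|x-x'|\le\delta_L\big).
\]

Put $M_s(x)=M(x+B_s)/|B_s|$. The left side equals $|B_s|\,\EE[1_{E_L}M_s(X_0)]$, and the law of $(M,X_0)$ does not depend on $L$. Applying Markov's inequality and letting $L\to\infty$ gives
\[
\PP\big(M_s(X_0)>u\big)\le CA^{-c}+CA^{d+1}/u\le Cu^{-c},\qquad\text{for }A=u^{1/(2d+2)}.
\]
As $s\to0$, $M_s$ tends to infinity almost everywhere for the singular part of $M$, and to the density almost everywhere for the absolutely continuous part. Fatou's lemma gives both claims.
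\end{proof}

\begin{lemma}\label{lem:sing}
If $r>r_*$, then for each large $L$ there is a deterministic family $\mathcal S_L$ of at most $\exp(CL^{d+2})$ Borel sets, each of volume at most $e^{-cL}$, such that $\EE\min_{S\in\mathcal S_L}M(S^c)\le e^{-cL}$.
\end{lemma}

\begin{proof}
Write $M=F_\#M'$ with $F=G_L\circ\dots\circ G_1$ and $M'\sim Q$. Now $\kappa<0$. Call a point $x$, with orbit $x_0=x,x_1,\dots,x_L$, \emph{good} for the tuple $(G_j)$ if
\[
\max_j|x_j|\le\sqrt L,\qquad\prod_{j=1}^L\big(2+\|G_j\|_{C^2(x_{j-1}+B_1)}\big)\le e^{bL},\qquad|\det DF(x)|\le e^{\kappa L/2}.
\]
Fix a large constant $b$. By Gaussian tails and Chernoff's inequality, a point drawn from $M'$ is good except with probability $Ce^{-cL}$.

Call the tuple \emph{tame} if the coefficients of all its layers satisfy $|\xi_\alpha|\le L+|\alpha|$. This fails with probability at most $Ce^{-cL}$. Put $h=e^{-(d+3)bL}$. Classify the tame tuples by rounding all coefficients with $|\alpha|\le C_1L$ to multiples of $e^{-C_1L}$. There are at most $\exp(CL^{d+2})$ classes. If $C_1$ is large, \eqref{eq:tails} shows that corresponding layers of two tuples in one class differ by at most $h^2$ on $B_{2\sqrt L}$.

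Fix a class, and cover $B_{\sqrt L}$ by $CL^{d/2}h^{-d}$ cubes of side $h$. In each cube choose, if possible, a point $x$ that is good for some tuple of the class, and let $F$ be the composition of that tuple. Let $y$ be any point of the cube and $F'$ the composition of any tuple of the class. By induction, the orbits of $y$ under both tuples stay within distance $1$ of the orbit of $x$. Moreover $|F'(y)-F(y)|\le Lh^2e^{bL}$, and $\|D^2F\|\le Le^{2bL}$ on the cube. Therefore
\[
F'(y)\in F(x)+DF(x)B_{\sqrt d\,h}+B_{h^2e^{3bL}}.
\]
The singular values of $DF(x)$ are at most $e^{bL}$ and their product is at most $e^{\kappa L/2}$. So the set on the right has volume at most $Ch^d(e^{\kappa L/2}+he^{(d+2)bL})$. The union $S$ of these sets over the cubes has volume at most $e^{-cL}$. For every tuple of the class, $S$ contains the images of all its good points. Let $\mathcal S_L$ consist of these unions, one for each class.
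\end{proof}

\subsection{Obtaining a uniform sample}\label{sec:unif}

For a large integer $k$, let $R$ be the power of $2$ in $[k,2k)$, and put
\[
D(x)=2^kx\bmod1,\qquad K=\big\{x\in[-R,R]^d:\operatorname{dist}(2^kx_a,\ZZ)\ge2^{-k}\text{ for all }a\big\}.
\]
The map $D$ is a $Ck$-routine on $K$: apply $x\mapsto(x+R\one)/2R$, and then apply the doubling map $x\mapsto2x\bmod1$, which has apex $\frac12\one$, $k+\log_2(2R)$ times. So $D$ is realised on $K$ with precision $k$ at cost $k^C$.

\begin{lemma}[Folding]\label{lem:fold}
Let $\tilde D$ be a fixed $C^1$ map with $\|\tilde D-D\|_{C^1(K)}\le e^{-k}$. Let $M\sim Q$ and $\nu=\tilde D_\#M$.
\begin{itemize}
\item[(a)] $\|\EE\,\nu^{\otimes2}-U^{\otimes2}\|_\TV\le Ce^{-ck}$.
\item[(b)] If $r<r_*$, then $\EE\|\nu-U\|_\TV\le Ce^{-ck}$.
\end{itemize}
\end{lemma}

\begin{proof}
On the part of $K$ in a dyadic cube of side $2^{-k}$, the map $\tilde D$ is injective, has Jacobian at least $2^{kd}(1-Ce^{-k})$, and takes values in $[0,1]^d$. Hence $\Gamma_y=K\cap\tilde D^{-1}(y)$ has at most one point in each such cube. Let $\delta=2^{-k/(2d+2)}$. Using \eqref{eq:pair} to compare $\pi_2(x,x')$ with its average over the corresponding pair of cubes, we find for all $y,y'$ that
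\begin{equation}\label{eq:riemann}
2^{-2kd}\sum_{\substack{x\in\Gamma_y,\ x'\in\Gamma_{y'}\\|x-x'|>\delta}}\pi_2(x,x')\ \le\ 1+CR^{2d}2^{-k}\delta^{-d-1}\ \le\ 1+Ce^{-ck}.
\end{equation}

(a) The restriction of $\pi_2$ to $K^2\cap\{|x-x'|>\delta\}$ has mass at least $1-Ce^{-ck}$. By \eqref{eq:riemann}, its image is at most $(1+Ce^{-ck})U^{\otimes2}$. This proves (a).

(b) Use the version $\rho=\liminf_{j\to\infty}M_{1/j}$ of the density, and put $\rho_u=\rho1_{\rho\le u}$ with $u=\delta^{-1/4}$. Since $\pi_2$ is continuous off the diagonal, Fatou's lemma gives $\EE\rho_u(x)\rho_u(x')\le\pi_2(x,x')$ for \emph{all} $x\ne x'$. The measure $\nu$ dominates the measure with density
\[
g(y)=\sum_{x\in\Gamma_y}\rho_u(x)/\mathrm{Jac}\,\tilde D(x).
\]
Expand $g(y)^2$. Use \eqref{eq:riemann} for the pairs at distance more than $\delta$, and $\rho_u\le u$ for the others, of which there are at most $CR^d\delta^d2^{2kd}$. This gives
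\[
\EE g(y)^2\le1+Ce^{-ck}+Cu^2R^d\delta^d\le1+Ce^{-ck}.
\]
Lemma~\ref{lem:ac} gives $\EE\int g\ge1-\gamma(K^c)-Cu^{-c}\ge1-Ce^{-ck}$. Hence $\EE\int(g-1)^2dU\le Ce^{-ck}$. Finally, $\|\nu-U\|_\TV\le\int(1-g)^+dU$.
\end{proof}

\begin{proposition}\label{prop:unif}
For all $n\ge3$, \ $\pi_n\ge\exp(-\tau_n\log^Cn)\,U^{\otimes n}$.
\end{proposition}

\begin{proof}
By taking marginals we may assume that $n$ is large. Call a quantity \emph{negligible} if it is $O(n^{-p})$ for every $p$, uniformly in all other variables. Put $k=\lceil\log^2n\rceil$ and $m=\lceil\log^3n\rceil$. Steps 1--3 prove that
\begin{equation}\label{eq:products}
\pi_n\ge\exp(-\tau_n\log^Cn)\ \EE\big[\mu_1\otimes\dots\otimes\mu_n\big]
\end{equation}
for some random probability measures $\mu_i$ with $\|\mu_i-U\|_\TV\le\eta$, where $\eta$ is deterministic and negligible. Step 4 removes the error $\eta$.

\emph{Step 1: folding.} Condition on an event of cost $k^C$ that realises $D$. If $r<r_*$, then \eqref{eq:products} follows, with all $\mu_i=\nu$, from \eqref{eq:inv}, Lemma~\ref{lem:fold}(b) and Markov's inequality. For the rest of Steps 1--3, let $r\ge r_*$ and $\tau=n^{1/(d+1)}$.

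Choose an integer $j$ with $2^{jd}\asymp\tau$. Let $K'$ be the set of points of $[0,1]^d$ all of whose coordinates are at distance at least $e^{-k}$ from $2^{-j}\ZZ$. Let $y=(y_1,\dots,y_n)$ be the folded sample, which is i.i.d.\ from $\nu$ given $\nu$. Call $y$ \emph{spread} if all $y_i$ lie in $K'$, their mutual distances are at least $n^{-3}$, and every ball of radius $n^{-1/d}$ contains at most $C\log n$ of them.

The sample is spread with probability tending to one. The first two properties follow from Lemma~\ref{lem:fold}(a) and a union bound. For the third, divide $[0,1]^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes. By Lemma~\ref{lem:fold}(a) and Chebyshev's inequality, all of them have $\nu$-mass at most $2/n$, except with negligible probability. A binomial tail bound then shows that, with probability tending to one, none contains more than $\log n$ points.

\emph{Step 2: independent microscopic displacements.} We build a routine on $K'$ whose composition is the identity. For each dyadic cube of side $2^{-j}$ in $[0,1]^d$, with lower and upper corners $z^-$ and $z^+$, perform the following instructions. Vector inequalities are coordinatewise, and points that fail a condition stay fixed.
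\begin{enumerate}
\item If $x>z^-$, subtract $2\cdot\one$. Then, if $x<z^+-2\cdot\one$, subtract $2\cdot\one$. The cube now lies in $[-4,-3]^d$, and all other points lie in $[-2,-1]^d\cup[0,1]^d$.
\item Repeat $j$ times: if $x_1<-5/2$, dilate by $2$ about $z^+-4\cdot\one$.
\item Apply the identity. We realise this instruction by a single layer, the \emph{marked layer} of the cube.
\item Undo the dilations and the two translations, using the tests $x_1<-5/2$ and $x_1<-1/2$.
\end{enumerate}
This is an $m$-routine of length at most $C\tau\log n$, because each point undergoes only $2j$ steps that are not translations. Let $E$ be the event of Lemma~\ref{lem:routine}(b). It has cost $\tau\log^Cn$ and does not depend on $y$.

Fix a spread $y$ and an index $i$. Let $u_1,\dots,u_n\in[-5,1]^d$ be the exact positions of the points at the marked layer of the cube that contains $y_i$. Put $\delta=2^jn^{-1/d}\asymp1/\tau$. The set $I$ of indices $l\ne i$ with $|u_l-u_i|\le\delta$ has at most $C\log n$ elements. Let $p\asymp\tau$ be an odd integer with $p\ge24\sqrt d/\delta$, let $T_p$ be the Chebyshev polynomial, and let $b=\lceil C_1\log^2n\rceil$. The polynomial $S(t)=(T_p(t)/pt)^{2b}$ satisfies $S(0)=1$ and $|S(t)|\le\min\{1,|pt|^{-2b}\}$ on $[-1,1]$. Define
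\[
h_i(x)=2^j\,e^{(|u_i|^2-|x|^2)/2r^2}\ \prod_{a=1}^dS\Big(\frac{x_a-u_{i,a}}{12}\Big)\ \prod_{l\in I}\frac{|x-u_l|^2}{|u_i-u_l|^2}.
\]
On $[-6,6]^d$ the last product is at most $e^{C\log^2n}$. The first product is at most $1$ there, and at most $4^{-b}$ when $|x-u_i|>\delta$. So, for $C_1$ large,
\begin{equation}\label{eq:needle}
h_i(u_i)=2^j,\qquad|h_i(u_l)|\le e^{-k}\ \ (l\ne i).
\end{equation}
The polynomial factor of $h_i$ has degree $\Delta\le C\tau\log^2n$. Its coefficients are at most $C^\Delta$ times its supremum on $[-1,1]^d$. Markov's inequality for polynomials and the expansion in the basis $(e_\alpha)$ therefore give
\begin{equation}\label{eq:needlenorm}
\|h_i\|_{C^1([-6,6]^d)}\le e^{C\log^2n},\qquad\|h_i\|_\HH\le e^{C\tau\log^3n}.
\end{equation}

Let $\sigma=\exp(-\tau\log^4n)$. For $t=(t_1,\dots,t_n)\in([-\sigma,\sigma]^d)^n$, add $t_ih_i$ to the marked layer of the cube of $y_i$, for every $i$. Call this shift of the layers $H_t$, and call the resulting composition $F_t$. By \eqref{eq:needlenorm}, $H_t$ has Cameron--Martin norm at most $\sqrt\sigma$. So on $E$ the shifted layers still satisfy the hypothesis of Lemma~\ref{lem:routine}(a).

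The derivative $\partial F_t(y_l)/\partial t_i$ is a product of two factors. One is the value of $h_i$ at a point within $e^{-m}$ of $u_l$. The other is the derivative of the steps after the marked layer. This is within $e^{-m}$ of $2^{-j}I$ if $y_l$ lies in the same cube as $y_i$, and within $e^{-m}$ of $I$ otherwise. By \eqref{eq:needle} and \eqref{eq:needlenorm}, the derivative of $t\mapsto F_t(y)\in\RR^{nd}$ therefore differs negligibly from the identity. Apply (N) after rescaling by $\sigma$. It follows that the image of the uniform law of $t$ dominates
\[
\tfrac14\,V(F_0(y_1))\otimes\dots\otimes V(F_0(y_n)),
\]
where $V(z)$ is the uniform law on $z+[-\sigma',\sigma']^d$ and $\sigma'=(1-n^{-2})\sigma$.

For every $t$ and every measurable $\phi\ge0$, the Cameron--Martin formula gives
\[
\EE\,\phi(F_0(y))=\EE\big[\phi(F_t(y))\,e^{-W_t-\|H_t\|^2/2}\big],
\]
where $W_t$ is centred Gaussian, linear in $t$, with variance $\|H_t\|^2\le\sigma$. The event $E'=\{\sup_t|W_t|\le1\}$ fails with probability at most $2^{nd+1}e^{-1/2\sigma}$, which is $o(\PP(E))$. Restricting to $E\cap E'$ and averaging over $t$, we obtain
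\[
\mathrm{Law}(F_0(y))\ge c\,\EE\Big[1_{E\cap E'}\bigotimes_iV(F_0(y_i))\Big].
\]
Now let $y$ be random again, condition on the folding event and on $E$, and put $Z_i=F_0(y_i)$. We have shown that
\begin{equation}\label{eq:boxes}
\pi_n\ge\exp(-\tau\log^Cn)\ \EE\Big[1_{\mathcal G}\bigotimes_iV(Z_i)\Big],
\end{equation}
where $\mathcal G=\{y\text{ is spread}\}\cap E'$ has conditional probability tending to one.

The conditional law of each $Z_i$ is negligibly close to $U$ in total variation. Indeed, this holds for $y_i$, which is independent of $F_0$. By (N), $F_0$ maps each component of $K'$ injectively into its dyadic cube, with Jacobian $1+O(e^{-m})$. Consequently $\EE V(Z_i)$ is also negligibly close to $U$.

\emph{Step 3: amplification.} Let $L=\lceil3\tau\log^4n\rceil$, and for $i=1,2$ put
\[
K^{(i)}=\big\{x\in[0,1]^d:\operatorname{dist}(2x_a,\ZZ)\ge ie^{-k}\text{ for all }a\big\}.
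\]
Realise the doubling map $L$ times, each time on $K^{(1)}$ with precision $m$. The total cost is $\tau\log^Cn$. Fix the resulting maps. Multiply the error of each by a cutoff that is supported inside $K^{(1)}$, equals $1$ on $K^{(2)}$, and has gradient at most $Ce^k$. This gives maps $g_1,\dots,g_L$ of the torus $\RR^d/\ZZ^d$ that agree with the realised maps on $K^{(2)}$ and are negligibly close to $x\mapsto2x$ in $C^1$.

Each $g_l$ is a covering of degree $2^d$. Since $L\le n$, every partial composition $g_l\circ\dots\circ g_1$ has Jacobian $2^{dl}$ up to a negligible relative error. In particular it maps $U$ to a measure at most $2U$.

Let $g=g_L\circ\dots\circ g_1$. Its lift $\hat g$ is a diffeomorphism of $\RR^d$ whose inverse has Lipschitz constant at most $1.9^{-L}\le\sigma^{3/2}$. For any $x$, the sets $\hat g^{-1}(x+v+[0,1)^d)$, $v\in\ZZ^d$, tile $\RR^d$. Each has diameter at most $C\sigma^{3/2}$, has volume $2^{-dL}$ up to a negligible relative error, and contains exactly one point of $\hat g^{-1}(x+\ZZ^d)$. So a cube of side $2\sigma'$ contains $(2\sigma')^d2^{dL}$ such points, up to a negligible relative error. Hence $g_\#V(z)$ is negligibly close to $U$, for every $z$.

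The realised orbit of a point agrees with its orbit under the $g_l$ as long as the latter stays in $K^{(2)}$. The set $[0,1]^d\setminus K^{(2)}$ has negligible volume. So for a point drawn from $U$, and therefore also for a point drawn from $\EE V(Z_i)$, the two orbits disagree with negligible probability. By Markov's inequality and a union bound, with probability tending to one, the disagreement set has negligible $V(Z_i)$-measure for all $i$. In that case the image $\mu_i$ of $V(Z_i)$ under the realised maps is negligibly close to $U$. Together with \eqref{eq:boxes} and \eqref{eq:inv}, this proves \eqref{eq:products}.

\emph{Step 4: a random shift.} Fix $\mu_1,\dots,\mu_n$ as in \eqref{eq:products}. There are sets $N_i\subset[0,1]^d$ of volume at most $n\eta$ such that $\mu_i\ge(1-1/n)U$ outside $N_i$. Let $f$ be the dilation by $1+8/n$ about the centre of the cube. For one more layer, the event $E=\{\|G-f\|_{C^1([0,1]^d)}\le1/n\}$ has cost $\log^Cn$.

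Let $b$ be uniform on $B_{1/n}$, and put $G_b=G+be_0$. This changes only the coefficient $\xi_0=G(0)$, which is bounded on $E$. Therefore
\[
\EE\bigotimes_iG_\#\mu_i\ \ge\ c\,\EE\Big[1_E\bigotimes_i(G_b)_\#\mu_i\Big].
\]
Fix $G\in E$ and $x_1,\dots,x_n\in[0,1]^d$. By (N), applied to $f^{-1}\circ G_b$, each $x_i$ has a unique preimage $z_i$ in $[0,1]^d$ under $G_b$, and the Jacobian of $G_b$ is at most $1+C/n$. Moreover $b=(x_i-G(z_i))/e_0(z_i)$ is a $C$-Lipschitz function of $z_i$. So the set of $b$ for which $z_i\in N_i$ has volume at most $Cn\eta$. Hence, for at least half of all $b$, no $z_i$ lies in $N_i$. For those $b$, the product measure has density at least $(1-C/n)^n\ge c$ at $(x_1,\dots,x_n)$. The right side of the last display is therefore at least $c\,\PP(E)\,U^{\otimes n}$. With \eqref{eq:products} and stationarity, this proves the proposition.
\end{proof}

\subsection{From the uniform law to Gaussian mixtures}\label{sec:mix}

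Let $\Phi$ be the standard normal distribution function. For $u\in(0,1)$, the inverse $\Phi^{-1}$ extends holomorphically to the disc of radius $c\min(u,1-u)$ about $u$, and stays within $1$ of $\Phi^{-1}(u)$ there. To see this, assume by symmetry that $z=\Phi^{-1}(u)\le0$. By Mills' ratio, the derivative of $\zeta\mapsto\Phi(z+\zeta/(1+|z|))/u$ has modulus between $c$ and $C$ on the unit disc. The inverse function theorem then gives the claim.

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Put $\ell=\log(nNA/s)$ and $m=C_1\ell$, with $C_1$ large. We first treat the rescaled mixture $q_A(x)=A^dq(Ax)$. Let $\varphi_1,\dots,\varphi_N$ be its component densities, with means $\mu_j'\in B_1$ and covariances $e^{-2\ell}I\preceq\Sigma_j'\preceq I$. Add the component $\varphi_0=\gamma$ with $w_0=0$, and put
\[
w_j'=\Big(1-\frac1n\Big)w_j+\frac1{n(N+1)},\qquad0\le j\le N.
\]
Divide $(0,1)^d$ into slabs $S_j=\{\theta_j<x_1<\theta_j+w_j'\}$, ordered from left to right. Let $u_j$ stretch the first coordinate so that $S_j$ is mapped affinely onto $(0,1)^d$. The diffeomorphism
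\[
f_j=\mu_j'+(\Sigma_j')^{1/2}\,\Phi^{-1}\circ u_j:\ S_j\to\RR^d
\]
maps Lebesgue measure on $S_j$ to $w_j'\varphi_j$. Let $K_j=u_j^{-1}([e^{-m},1-e^{-m}]^d)$.

The map that equals $f_j$ on each $K_j$ is a $Cm$-routine of length $2N+3$. For $j=N,\dots,0$ perform the following two instructions.
\begin{enumerate}
\item If $x_1>\theta_j$, replace $x$ by $\log u_j(x)+3m\one$. The apex is $(\theta_j,0,\dots,0)$.
\item If $x_1>2$, replace $x$ by $\mu_j'+(\Sigma_j')^{1/2}\Phi^{-1}(e^{x-3m\one})-3m\one$. The apex is $3m\one$.
\end{enumerate}
The second map is a $Cm$-instruction by the property of $\Phi^{-1}$ above. Processed points lie in $[-4m,-2m]^d$ and are not moved again. At the end, add $3m\one$ to every point.

Realise this routine with precision $C_2m$, at cost $N\ell^C$, and let $\tilde f$ be the composition. The map $f_j^{-1}$ has $C^2$ norm at most $e^{Cm}$ on $\RR^d$, and $\|Df_j\|\le e^{Cm}$ on $K_j$. So for $C_2$ large, $f_j^{-1}\circ\tilde f$ is within $e^{-3m}$ of the identity in $C^1(K_j)$. By (N),
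\[
\tilde f_\#U\ge\Big(1-\frac1n\Big)\sum_{j=0}^Nw_j'\varphi_j1_{\Omega_j},\qquad\Omega_j=f_j\circ u_j^{-1}\big([2e^{-m},1-2e^{-m}]^d\big).
\]
Outside $\Omega_j$ we have $\varphi_j\le e^{d\ell-m/2}$. On $B_2\subset\Omega_0$ we have $w_0'\varphi_0\ge ce^{-\ell}$. So on $B_2$ the extra component makes up for all the truncations, and $\tilde f_\#U\ge(1-1/n)^2q_A$ there. Proposition~\ref{prop:unif} and \eqref{eq:inv} give
\begin{equation}\label{eq:scaled}
\pi_n\ge\exp\big(-(N+\tau_n)\ell^C\big)\,(q_A1_{B_2})^{\otimes n}.
\end{equation}

It remains to dilate by $A$. The map $h(x)=xe^{-|x|^2/2r^2}$ belongs to $\HH^d$ and has a holomorphic inverse near $0$. For a small constant $\eps$, realise $x\mapsto h^{-1}(\eps x)$ on $B_2$ by Lemma~\ref{lem:gate}, and then realise $(A/\eps)h$ by \eqref{eq:ball}, both with precision $Cm$. This realises $x\mapsto Ax$ on $B_2$ with precision $m$, at cost $CA^2+\ell^C$. By (N), every $x\in B_A$ has a preimage within $e^{-m}$ of $x/A$. Since $\log q_A$ is $Ce^{2\ell}$-Lipschitz on $B_2$, the image of $q_A1_{B_2}$ is at least $(1-1/n)q$ on $B_A$. Applying \eqref{eq:inv} to \eqref{eq:scaled} finishes the proof.
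\end{proof}

\subsection{Consistency, the threshold and the rates}\label{sec:rest}

Let $q,A,s$ be as in Theorem~\ref{thm:dom}, let $X_i\sim P$ be i.i.d., and put $A_n=\lceil\max(A,|X_1|,\dots,|X_n|)\rceil$. Apply the theorem with each integer value of $A_n$ in place of $A$. Taking expectations and using Jensen's inequality gives
\begin{equation}\label{eq:oracle}
\mcR_n(P)\le n\,\KL(P\|q)+(N+\tau_n)\log^C\!\big(nN\,\EE A_n/s\big)+C\,\EE A_n^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Since $\mcR_n(P)\ge\mcR_1(P)=\KL(P\|\gamma)$, the condition is necessary. Assume that it holds. We use the Donsker--Varadhan inequality $\int\phi\,d\mu\le\KL(\mu\|\mu')+\log\int e^\phi d\mu'$. With $\phi=|x|^2/4$, it shows that $P$ has a finite second moment. Hence $\EE\max_{i\le n}|X_i|^2=o(n)$, and \eqref{eq:oracle} gives $\limsup\mcR_n(P)/n\le\KL(P\|q)$ for every finite Gaussian mixture $q$.

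Let $p$ be the density of $P$. Choose finite Gaussian mixtures $q_j\to p$ in $L^1$ and almost everywhere. The function $\log(p/((1-\eps)q_j+\eps\gamma))$ is at most $\log^+(p/\eps\gamma)$, which is $P$-integrable. By the reverse Fatou lemma,
\[
\limsup_j\KL\big(P\,\|\,(1-\eps)q_j+\eps\gamma\big)\le-\log(1-\eps).
\]
Letting $\eps\to0$ proves that $\mcR_n(P)/n\to0$.

For the posterior, the joint laws $P^{\otimes n}(dx)\Pi(dM\mid x)$ and $\pi_n(dx)\Pi(dM\mid x)=Q(dM)M^{\otimes n}(dx)$ have divergence $\mcR_n(P)$. Put $Y=\int f\,dM-\frac1n\sum_if(x_i)$. Under the second law, $Y$ is sub-Gaussian with variance proxy $1/n$ by Hoeffding's lemma, so $\EE e^{nY^2/4}\le\sqrt2$. Under the first law, the Donsker--Varadhan inequality therefore gives $\EE Y^2\le4(\mcR_n(P)+1)/n$. The empirical mean has variance at most $1/n$ under $P^{\otimes n}$, and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
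The upper bounds follow from \eqref{eq:oracle} with $q=P$, since then $\EE A_n^2=O(\log n)$. Absolute continuity for $r<r_*$ is Lemma~\ref{lem:ac}.

Let $r>r_*$. By Lemma~\ref{lem:sing} and the Borel--Cantelli lemma, there are almost surely sets $S_L$ with $|S_L|\to0$ and $M(S_L)\to1$. So $M$ is singular.

For the lower bound we may assume that $P$ has a density $p$, since otherwise $\mcR_n(P)=\infty$. Choose $u$ with $P(p>u)\le1/8$, and let $L=\lfloor c_1n^{1/(d+1)}\rfloor$. Let $\mathcal B$ be the set of samples for which some $S\in\mathcal S_L$ contains at least half of the points. Lemma~\ref{lem:sing} and Markov's inequality give $\pi_n(\mathcal B^c)\le2e^{-cL}$. Under $P^{\otimes n}$, with probability tending to one, fewer than $n/4$ points have $p>u$. A union bound over $S$ and over subsets of the sample gives
\[
P^{\otimes n}(\mathcal B)\le o(1)+e^{CL^{d+2}}\,2^n\,(ue^{-cL})^{n/4}.
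\]
This tends to zero if $c_1$ is small, depending only on $d$ and $r$. By the data processing inequality,
\begin{equation}\label{eq:dp}
\mcR_n(P)\ge P^{\otimes n}(\mathcal B^c)\log\frac1{\pi_n(\mathcal B^c)}-\log2\ge(c-o(1))\,L.
\end{equation}
This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\sigma=n^{-1/(2\beta+d)}$. Constants may now depend on $\beta$ and $B$.

\emph{Upper bound.} Let $p=f\gamma\in\mathcal F(\beta,B)$. Take a radial Schwartz function $\Psi$ whose Fourier transform is supported in $B_1$ and equals $1/\hat\gamma$ near $0$. Put $g=f*\sigma^{-d}\Psi(\cdot/\sigma)$. Then $\|g-f\|_\infty\le C\sigma^{\min(\beta,1)}$, so $0<g\le C$ for large $n$. The kernel $\Psi*\gamma$ has integral one and all its higher moments vanish, so $\|g*\gamma_\sigma-f\|_\infty\le C\sigma^\beta$.

The function $g$ is bounded and has spectrum in $B_{1/\sigma}$. Hence the Fourier transform of $y\mapsto g(y)\gamma_\sigma(x-y)$ is at most $Ce^{-c\sigma^2|\omega|^2}$, uniformly in $x$. By Poisson summation, the Riemann sum for $g*\gamma_\sigma$ with mesh $h=\sigma/\log n$ has error $O(1/n)$. Put
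\[
f_1(x)=\frac1n+h^d\sum_{y\in h\ZZ^d,\ |y|\le2\log n}g(y)\,\gamma_\sigma(x-y).
\]
Then $|f_1-f|\le C\sigma^\beta$ on $B_{\log n}$, and $1/n\le f_1\le C$ everywhere. The density $q$ proportional to $f_1\gamma$ is a Gaussian mixture with $N\le C\sigma^{-d}\log^{2d}n$ components, for which we may take $A=2\log n$ and $s=\sigma/2$. It satisfies
\[
\KL(p\|q)\le\int\frac{(p-q)^2}{q}\le C\sigma^{2\beta}+Cn\,\gamma(B_{\log n}^c)\le C\sigma^{2\beta}.
\]
Since $p\le B\gamma$, we have $\EE A_n^2\le C\log^2n$. Now apply \eqref{eq:oracle} and note that $n\sigma^{2\beta}=\sigma^{-d}=n^{d/(2\beta+d)}$.

\emph{Lower bound.} For $r>r_*$, the term $\tau_n$ comes from Theorem~\ref{thm:threshold}(ii) with $P=\gamma$. The other term comes from the classical hypercube argument. Fix a non-zero smooth compactly supported $\phi$ with integral zero. Let $\phi_1,\dots,\phi_N$, with $N\asymp\sigma^{-d}$, be translates of $\phi(\cdot/\sigma)$ with disjoint supports in $[0,1]^d$. For a small constant $\eps$ and $\theta\in\{\pm1\}^N$, the density $p_\theta=\gamma+\eps\sigma^\beta\sum_j\theta_j\phi_j$ belongs to $\mathcal F(\beta,B)$.

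Let $\theta$ be uniform. Given $\theta$, the statistic $\sum_i\phi_j(X_i)/\gamma(X_i)$ has variance at most $Cn\sigma^d$ and mean $\theta_jb_j$, where $b_j$ does not depend on $\theta$ and $b_j^2\asymp n^2\sigma^{2\beta+2d}=n\sigma^d$. Its laws given $\theta_j=1$ and given $\theta_j=-1$ are thus at total variation distance at least $c$. So the mutual information $I(\theta_j;X_{1:n})$ is at least $c$. For any law $\mu$ on $(\RR^d)^n$, the independence of the $\theta_j$ gives
\[
\max_\theta\KL(p_\theta^{\otimes n}\|\mu)\ge I(\theta;X_{1:n})\ge\sum_jI(\theta_j;X_{1:n})\ge c\,\sigma^{-d}.
\]
The upper bound, applied with any bandwidth below $r_*$, shows that this is the minimax order up to logarithms. Finally, $d/(2\beta+d)\ge1/(d+1)$ if and only if $\beta\le d^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
The bound for $\pi_n$ follows from \eqref{eq:oracle}. For the other bound, let constants depend on $L$, and put $t=n^{1/(L+2)}$. Let $\mathcal A$ be the set of samples that have no point in the strip $\{|x_1|<1\}$ and at least $n/3$ points on each side of it. Then $q_n^{\otimes n}(\mathcal A)\to1$.

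By \eqref{eq:tails} and a union bound, except with probability $Ce^{-ct^2}$, all $L$ layers have $C^1(B_t)$ norm at most $t$. Their composition $F$ is then $t^L$-Lipschitz on $B_t$. Extend its first coordinate to a $t^L$-Lipschitz function on $\RR^d$, and note that $\gamma(B_t^c)\le Ce^{-ct^2}$. By the Gaussian isoperimetric inequality, $F_\#\gamma$ either gives mass at most $1/4$ to one side of the strip, or gives mass at least $ct^{-L}$ to the strip. In both cases $(F_\#\gamma)^{\otimes n}(\mathcal A)\le e^{-cn/t^L}=e^{-ct^2}$. Hence $\pi_n^{(L)}(\mathcal A)\le Ce^{-ct^2}$, and data processing, as in \eqref{eq:dp}, gives the claim.
\end{proof}

\end{document}
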